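# Binary Classification with Confidence Difference on a Five-Point Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

In *confidence-difference (ConfDiff) classification*, each unlabeled pair comes with the difference between its two class posteriors. This difference is a real number, whereas annotators usually answer on a short rating scale. We ask which fixed scales permit consistent learning, and at what rate. When the posterior has a density bounded above and below on an unknown interval, a scale permits consistent learning if and only if two of its cutpoints have an *irrational ratio*. Hence every equally spaced scale fails, however fine, while some five-point scales succeed.

For the best cutpoints, any centered score that mispredicts a fraction $\delta$ of the ratings has excess risk $O(\delta^{2/3})$ with five points, $O(\delta\log(1/\delta))$ with seven, and $O(\delta)$ with nine. No choice of cutpoints improves these orders. We also give a corrected learner that attains excess risk $O(d\log n/n)$ from a five-point scale whose cutpoints are in the golden ratio, for every well-specified model of complexity $d$. Up to the logarithm, this is optimal even among learners given exact soft labels.

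## 1 Introduction

Weakly supervised learning replaces class labels with annotations that are easier to collect. Wang et al. [1] proposed one such annotation: for two unlabeled instances, report how much more likely one is to be positive than the other. They derived an unbiased risk estimator from these confidence differences and proved an $O(n^{-1/2})$ estimation error bound. Later work combined this signal with similarity-confidence [2]; see [3] for a survey.

These results take the annotation to be a real number. Consider a doctor who compares two patients. A realistic form offers five boxes: *much lower risk, lower, about the same, higher, much higher*. A rubric says where one box ends and the next begins. One can treat the answer as a noisy difference, but the robustness bound of [1, Theorem 4] then contains the mean rounding error, which does not decrease with the sample size. This raises our question: **can a fixed finite scale replace the real-valued difference, and where should its cutpoints be?**

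The question is particular to differences. Rating a pointwise confidence reveals only the bin that contains it. A rated difference is measured from a random second instance, so it can reveal much more. However, the confidence of that second instance is also unknown.

Discrete pairwise feedback has been studied in other models. Pcomp classification and its extensions use the direction of a comparison, under a different data generation process [4, 5]. In reward modeling, Liu et al. [6] assume that an ordinal answer is an unbiased estimate of the underlying real number, and Afsharrad et al. [7] fit graded comparisons by ordinal regression. Under a fixed rubric, answers are biased, and they may have no randomness from which to recover magnitudes.

The closest ideas come from measurement theory. Thresholded differences define semiorders and double semiorders [8, 9]. One threshold determines a numerical representation only up to a periodic distortion [10]. Two incommensurable periods remove this ambiguity for continuous transformations, as in the theory of simultaneous Abel equations [11]. That principle underlies Theorem 1, and we do not claim it as new. Learning requires a quantitative statement for arbitrary measurable scores, which may be neither monotone in the posterior nor functions of it. We prove sharp statements of this kind, in the form of excess risk bounds [12].

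Our contributions are the following:

- We characterize the scales that permit consistent learning (Theorem 1).
- We determine the best possible excess risk bound for every number of cutpoints (Theorems 2 and 3). Its three regimes are those of effective resistance in $\mathbb Z$, $\mathbb Z^2$ and $\mathbb Z^3$.
- We give estimation error bounds that have no rounding term and tolerate noisy ratings (Theorem 4). After a correction, five points attain the soft-label rate up to a logarithm (Theorem 5).

## 2 Preliminaries

In this section, we fix notation and describe how rated data are generated.

### 2.1 Binary Classification

Let $P$ be the law of the instance $X$. Write $\eta(x)=p(y=+1\mid x)$ and $\pi_+=\mathbb E\eta(X)$. A real function $h$ predicts $+1$ where $h>1/2$. Its excess 0-1 risk is

$$\mathcal E(h)=\mathbb E\big[\,|2\eta-1|\;\mathbf 1\{\mathbf 1\{h>1/2\}\ne\mathbf 1\{\eta>1/2\}\}\big].$$

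Our upper bounds also control the error in the posterior, so we set

$$\operatorname{Err}(h)=\mathcal E(h)+\|h-\eta\|_{L_2(P)}^2 .$$

A *score* is any measurable $f:\mathcal X\to[0,1]$. Its *centered* version is $f^\circ=f-\mathbb Ef+\pi_+$.

### 2.2 ConfDiff Classification on a Rating Scale

As in [1], the two instances of a pair are independent draws from $P$, their confidence difference is $c(x,x')=\eta(x')-\eta(x)$, and the learner is given the class prior or an estimate of it.

**Definition 1 (Scale).** A scale is a set of cutpoints $T=\{t_1<\dots<t_k\}\subset(0,1/5]$. It converts a difference $c$ into one of $2k+1$ ratings:

$$Q(c)=\operatorname{sign}(c)\cdot\#\{j:t_j<|c|\}.$$

The learner knows $T$ and receives $n$ independent pairs with ratings $Q(c(x_i,x_i'))$.

Some condition on the values of $\eta$ is necessary. Let $P$ be uniform on three points, and consider

$$\eta_\pm=(\tfrac12-b\mp\epsilon,\ \tfrac12\pm2\epsilon,\ \tfrac12+b\mp\epsilon),\qquad b\in(0,\tfrac12)\setminus T.$$

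For small $\epsilon$, these posteriors have the same prior and the same ratings, but different Bayes classifiers. We therefore require the posterior to fill an interval. Fix $M\ge2$.

**Definition 2 (Regular distribution).** A distribution is regular if $\eta(X)$ is supported on a closed interval $I$ of length at least $4t_k$, and has a density between $1/M$ and $M$ on $I$.

The interval and the density are unknown, and no smoothness in $x$ is assumed. Throughout, $C$ denotes a positive constant that depends only on $T$ and $M$ and may change between occurrences.

## 3 The Proposed Approach

We fit a score to the ratings and then center it with the prior. The population objective is the *rating risk*

$$L(f)=\mathbb P\big(Q(f(X')-f(X))\ne Q(\eta(X')-\eta(X))\big).$$

We first determine when, and how strongly, $L$ controls the excess risk. We then turn to finite samples.

### 3.1 Consistent Scales

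**Theorem 1.**

(a) *Suppose that some ratio $t_i/t_j$ is irrational. For every $\epsilon>0$ there is $\delta>0$ such that, for every regular distribution and every score, $L(f)\le\delta$ and $|\zeta|\le\delta$ imply $\operatorname{Err}(f^\circ+\zeta)\le\epsilon$.*

(b) *Let $\tau\in(0,1]$ and $\Delta=\max_j\operatorname{dist}(t_j,\tau\mathbb Z)$. There are two regular distributions with the same marginal and prior such that, whenever $20kn\Delta\le1$, every learner has expected excess risk at least $\tau^2/8000$ under one of them.*

If all ratios are rational, then $\Delta=0$ for some $\tau$, and the error in (b) persists for every $n$. This covers all three-point scales and all equally spaced scales. Otherwise, (a) yields a consistent learner (Section 3.3). Adding a cutpoint at zero does not help, since the functions in our counterexample are strictly increasing.

### 3.2 Optimal Excess Risk Bound

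Theorem 1(b) suggests keeping the cutpoints far from every grid. Write $t=(t_1,\dots,t_k)$.

**Definition 3.** A scale with $k\ge2$ is *badly approximable* if, for some $\gamma>0$,

$$|\langle m,t\rangle|\ge\gamma\|m\|_\infty^{1-k}\qquad\text{for all }m\in\mathbb Z^k\setminus\{0\}.$$

An example is $t_j=2^{j/k}/10$. Indeed, $\sum_jm_j2^{(j-1)/k}$ is a nonzero algebraic integer. The product of its $k$ conjugates has modulus at least one, and each conjugate has modulus at most $2k\|m\|_\infty$. For $k=2$, any quadratic irrational ratio works, including the golden ratio.

For $0<\delta\le1$, define

$$\omega_k(\delta)=\begin{cases}\delta^{2/3},&k=2\quad\text{(five points)},\\ \delta\ln(e/\delta),&k=3\quad\text{(seven points)},\\ \delta,&k\ge4\quad\text{(nine or more points)}.\end{cases}$$

Set $\omega_k(0)=0$, and $\omega_k(\delta)=1$ for $\delta>1$.

**Theorem 2.** *Let the scale be badly approximable. For every regular distribution, every score $f$ and every $\zeta\in\mathbb R$,*

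$$\operatorname{Err}(f^\circ+\zeta)\le C\big(\omega_k(L(f))+\zeta^2\big).$$

**Theorem 3.** *Take any scale with $k\ge2$. Let $X$ be uniform on $[0.1,0.9]$ and let $\eta(x)=x$. For every sufficiently small $\delta>0$, there is a strictly increasing score with*

$$L(f)\le\delta\qquad\text{and}\qquad\mathcal E(f^\circ)\ge\omega_k(\delta)/C.$$

Thus $\omega_k$ is the exact order of the best bound over all placements of $k$ cutpoints. Nine points give a linear bound, and further points do not improve its order. Theorem 2 applies to a score produced by any model and any optimizer.

The three regimes have a geometric explanation. A cutpoint $t_j$ ties the behavior of $f$ near posterior value $u$ to its behavior near $u+t_j$. Chains of these steps must stay in $I$, so they form a slab of $\mathbb Z^k$ that behaves like $\mathbb Z^{k-1}$. Rating mistakes bound a Dirichlet energy on this slab. Its effective resistance then determines how far $f-\eta$ can drift.

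### 3.3 Estimation Error Bound and Robustness

We now allow an inaccurate prior $\bar\pi_+\in[0,1]$ and noisy ratings $\bar q_i$. The triples $(x_i,x_i',\bar q_i)$ are i.i.d. Outside a set of pairs of probability at most $\nu$, we assume that

$$\mathbb P(\bar q=Q(c)\mid x,x')\ge\mathbb P(\bar q=j\mid x,x')+\beta\qquad\text{for all }j\ne Q(c),$$

where $\beta\in(0,1]$. The noise is otherwise arbitrary and unknown. Exact ratings have $\beta=1$ and $\nu=0$.

Let $\mathcal F$ be a class of scores satisfying the usual measurability conditions. Its *complexity* $d\ge1$ is an upper bound on the VC dimensions of the two families

$$\{(x,x',j):Q(f(x')-f(x))=j\},\qquad\{x:\alpha<f(x)\le\alpha'\},$$

indexed by $f\in\mathcal F$ and $\alpha,\alpha'\in\mathbb R$. Finite classes have $d=O(\ln(2|\mathcal F|))$. For fixed $k$, ReLU networks with $W$ weights and depth $H$ have $d=O(WH\ln W)$ [13].

The learner computes

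$$\hat f\in\arg\min_{f\in\mathcal F}\sum_{i=1}^n\mathbf 1\{Q(f(x_i')-f(x_i))\ne\bar q_i\},\qquad
\hat\eta=\hat f-\frac1n\sum_{i=1}^n\hat f(x_i)+\bar\pi_+. \tag{1}$$

For a failure probability $\delta\in(0,1)$, write $\varepsilon_n=(d\ln(2n)+\ln(1/\delta))/n$.

**Theorem 4.** *Let the scale be badly approximable and the distribution regular. With probability at least $1-\delta$,*

$$\operatorname{Err}(\hat\eta)\le C\,\omega_k\!\left(\frac{\inf_{f\in\mathcal F}\|f-\eta\|_{L_1(P)}+\nu}{\beta}+\frac{\varepsilon_n}{\beta^2}\right)+C(\bar\pi_+-\pi_+)^2 .$$

The bound has no rounding term. A constant fraction of wrong answers changes only its constant, provided that the correct answer remains the most likely by a fixed margin. Inexact cutpoints are also covered: an annotator whose cutpoints are within $\Delta$ of the rubric has $\beta=1$ and $\nu\le4kM\Delta$.

The proof bounds $L(\hat f)$ for every scale. Suppose that $\nu=0$ and $\bar\pi_+=\pi_+$. On a Euclidean instance space, take slowly growing finite classes whose union is $L_1(P)$-dense among scores for every $P$. By Theorem 1(a), the learner (1) is then consistent for all regular distributions whenever two cutpoints have an irrational ratio.

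### 3.4 Gap Correction Approach

With $\delta=1/(2n)$, the score in Theorem 3 fits all $n$ ratings with probability at least $1/2$. A perfect fit to five-point ratings can therefore leave excess risk of order $n^{-2/3}$. However, this score has gaps in its range, which a regular posterior cannot have. Such gaps can be detected without any annotation.

Let $\lambda=C_0\varepsilon_n$, where $C_0$ is a sufficiently large constant depending on $M$. Keep a score $f\in\mathcal F$ only if every interval

$$(\alpha,\alpha+\lambda]\subset[\min_if(x_i),\ \max_if(x_i)]$$

contains at least $n\lambda/(2M)$ of the values $f(x_1),\dots,f(x_n)$. Let $\tilde\eta$ be the output of (1) over the remaining scores, and set $\tilde\eta=1/2$ if none remain.

**Theorem 5.**

(a) *Let $k=2$ and let the scale be badly approximable. If the distribution is regular and $\eta\in\mathcal F$, then with probability at least $1-\delta$,*

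$$\operatorname{Err}(\tilde\eta)\le C\left(\frac{d\ln(2n)+\ln(1/\delta)}{\beta^2n}+\frac\nu\beta+(\bar\pi_+-\pi_+)^2\right).$$

(b) *For $1\le d\le n$, there are $2^d$ regular distributions with a common marginal and prior on which every learner has worst-case expected excess risk at least $d/(40n)$. This holds even if the learner sees the exact soft labels of all $2n$ instances.*

The class in (b) has complexity $O(d)$. In this setting, five well-placed boxes are therefore as informative as two real numbers, up to a logarithm in the worst-case rate.

Irrationality alone is not enough for this rate. Suppose that $|t_2/t_1-p/q|\le q^{-\mu}$ for infinitely many fractions $p/q$, with $\mu>2$. Theorem 1(b) with $\tau=t_1/q$ then gives a lower bound of order $n^{-2/\mu}$ for infinitely many $n$, already over two-element classes.

## 4 Conclusion

For regular distributions, ConfDiff classification does not need real-valued annotations. Consistency depends on whether the cutpoints are commensurable, and the rate depends on how well they can be approximated by a grid. Nine points give a linear excess risk bound for arbitrary scores. Five points attain the soft-label rate, up to a logarithm, once scores with gaps are excluded.

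## A Proof of Theorem 1

We begin with three lemmas that are used in all the upper bounds.

Fix a regular distribution and a score $f$. Write $U=\eta(X)$, $F=f(X)$ and $L=L(f)$, with primes for the second instance. Let $p_U$ be the density of $U$. Call a pair a *mistake* if $f$ and $\eta$ rate it differently. Let $\ell(x)$ be the probability that $(x,X')$ is a mistake, so that $\mathbb E\ell(X)=L$.

For $0<a\le t_k$, define windows $W_v=[v,v+a]$, and let $V=\{v:W_v\subset I\}$. For $v\in V$, put

$$dP_v=\frac{\mathbf 1\{U\in W_v\}}{a\,p_U(U)}\,dP,\qquad G_v(z)=P_v(F\le v+z).$$

Under $P_v$, the variable $U$ is uniform on $W_v$. On the event $\{U\in W_v\}$, the density $dP_v/dP$ lies between $1/(Ma)$ and $M/a$. Finally, let

$$L(v,w)=\mathbb P(\text{mistake},\ U\in W_v,\ U'\in W_w).$$

The first lemma is a local form of the square-root relation between comparison error and misplaced mass; compare [14].

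**Lemma 1.** *If $t\in T$ and $v,v+t\in V$, then*

$$\|G_v-G_{v+t}\|_\infty^2\le2M^2a^{-2}L(v,v+t).$$

*Proof.* Draw $(X,X')$ from $P_v\otimes P_{v+t}$. The variables $\xi=(U-v)/a$ and $\xi'=(U'-v-t)/a$ are independent and uniform on $[0,1]$. Moreover, $U'-U>t$ exactly when $\xi'>\xi$.

Fix $z$. Let $A=\{F\le v+z\}$ and $A'=\{F'\le v+t+z\}$, with probabilities $g$ and $g'$. Suppose that $g\ge g'$. On $A\setminus A'$ we have $F'-F>t$, so the pair is a mistake if also $\xi'<\xi$. Given $X$, the event $(A')^c\cap\{\xi'<\xi\}$ has probability at least $(\xi-g')_+$. The mistake probability is therefore at least

$$\mathbb E[\mathbf 1_A(\xi-g')_+]=\int_{g'}^1\mathbb P(A,\ \xi>r)\,dr\ge\int_{g'}^g(g-r)\,dr=\frac{(g-g')^2}2 .$$

If $g<g'$, use $A'\setminus A$ and $\xi<\xi'$ in the same way. The mistake probability under $P_v\otimes P_{v+t}$ is at most $M^2a^{-2}L(v,v+t)$, which proves the claim. ∎

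**Lemma 2.** *Suppose that $L\le a^2/(100M^2)$. Suppose also that for all $v,w\in V$ there is $w'\in V$ with*

$$|w'-w|\le a/20\quad\text{and}\quad G_v(z)\le G_{w'}(z+a)+\tfrac15\ \text{ for all }z. \tag{2}$$

*Then $\operatorname{Err}(f^\circ+\zeta)\le C(a^2+\zeta^2)$ for every $\zeta$.*

*Proof.* The total variation distance between $P_{w'}$ and $P_w$ is at most $1/20$. Hence

$$G_v(z)\le G_w(z+2a)+\tfrac14\qquad\text{for all }v,w\in V\text{ and all }z. \tag{3}$$

*Step 1: every window contains accurate points.* Put $t=t_k$. Choose $v\in V$ such that $v'=v+t+a\in V$, and let $s=\inf\{z:G_v(z)\ge0.9\}$. Then $G_v(s)\ge0.9$ and $P_v(F\ge v+s)\ge0.1$.

Under $P_v\otimes P_{v'}$ we have $U'-U>t$ almost surely. A pair with $F\ge v+s$ and $F'\le v'+s-a$ has $F'-F\le t$, so it is a mistake. Thus $0.1\,G_{v'}(s-a)\le M^2L/a^2$, which gives $G_{v'}(s-a)\le0.1$. By (3), every $w\in V$ satisfies

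$$G_w(s+2a)\ge0.65,\qquad G_w(s-3a)\le0.35 .$$

Let $e=f-\eta-s$, and call $x$ *accurate* if $|e(x)|\le4a$. Accurate points have $P_w$-probability at least $1/4$ for every $w$. An interval $J\subset I$ of length at least $a$ contains at least $|J|/(2a)$ windows with disjoint interiors. Therefore

$$P(X\text{ is accurate},\ U\in J)\ge|J|/(8M). \tag{4}$$

Since accurate points exist and $f-\eta\in[-1,1]$, we also have $|e|\le2+4a\le3$.

*Step 2: large errors cause mistakes.* Suppose that $|e(x)|>8a$ and that $u=\eta(x)$ is in the left half of $I$. Put $r=\min\{|e(x)|/2,\,t\}$. Then $r\ge a$ and $r\ge t|e(x)|/3$.

- If $e(x)>0$, every accurate $x'$ with $\eta(x')\in(u+t,u+t+r)$ has $f(x')-f(x)<t$.
- If $e(x)<0$, every accurate $x'$ with $\eta(x')\in(u+t-r,u+t)$ has $f(x')-f(x)>t$.

All these pairs are mistakes, and both intervals lie in $I$ because $|I|\ge4t$. For $u$ in the right half, use the cutpoint $-t$. By (4), $\ell(x)\ge t|e(x)|/(24M)$. Hence

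$$\mathbb E\big[|e|\,\mathbf 1\{|e|>8a\}\big]\le CL\le Ca^2. \tag{5}$$

*Step 3: centering.* We have $f^\circ+\zeta-\eta=e+\kappa$, where $\kappa=\zeta-\mathbb Ee$. By (5), $|\kappa|\le|\zeta|+Ca$ and $\mathbb Ee^2\le Ca^2$. This proves the $L_2$ bound.

A point classified differently from the Bayes rule satisfies $|\eta-1/2|\le|e|+|\kappa|$. Put $B=8a+|\kappa|$. Such points with $|e|\le B$ have $|\eta-1/2|\le2B$, so they contribute at most $8MB^2$ to the excess risk. The others contribute at most $4\,\mathbb E[|e|\mathbf 1\{|e|>8a\}]\le Ca^2$. ∎

For fixed $v\in V$, write $v_m=v+\langle m,t\rangle$, where $t$ again denotes the vector of cutpoints. Let $S=\{m\in\mathbb Z^k:v_m\in V\}$.

**Lemma 3.** *Any two points of $S$ are joined within $S$ by a nearest-neighbor path that is monotone in each coordinate.*

*Proof.* Order the required coordinate steps greedily. If both positive and negative steps remain, take a positive one when $v_m$ is in the left half of $V$, and a negative one otherwise. Since $|V|\ge2t_k$, this stays in $V$. Once all remaining steps have the same sign, $v_m$ moves monotonically to its target in $V$. ∎

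*Proof of Theorem 1(a).* Fix $a$. The group generated by $T$ is dense in $\mathbb R$. Hence, for some $N=N(a,T)$, the numbers $\langle m,t\rangle$ with $\|m\|_1\le N$ meet every subinterval of $[-1,1]$ of length $a/20$.

Given $v,w\in V$, choose such an $m$ with $w'=v_m\in V$ and $|w'-w|\le a/20$. Lemmas 1 and 3 give

$$\|G_v-G_{w'}\|_\infty\le NM\sqrt{2L}/a.$$

Thus Lemma 2 applies when $L$ is small enough. Choose first $a$ and then $\delta$. ∎

*Proof of Theorem 1(b).* Let $X$ be uniform on $[0.1,0.9]$. For all real $x$, define

$$\eta_\pm(x)=x\pm\frac\tau{20}\left(\cos\frac{2\pi(x-1/2)}\tau-\kappa\right),$$

where $\kappa$ is the mean of the cosine under $P$. We have $|\kappa|\le\tau/(0.8\pi)<0.4$.

Both functions have derivative in $[2/3,4/3]$ and mean $1/2$. They map $[0.1,0.9]$ onto subintervals of $[0,1]$ of length $0.8$. Both distributions are therefore regular.

When $|x-1/2|\le\tau/100$, we have $\pm(\eta_\pm(x)-1/2)\ge\tau/100$. So the two excess risks of any classifier sum to at least $\tau^2/2000$.

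For $s\in T\cup(-T)$, choose $s'\in\tau\mathbb Z$ with $|s-s'|\le\Delta$. By periodicity,

$$\eta_\pm(x')-\eta_\pm(x)-s'=\eta_\pm(x')-\eta_\pm(x+s').$$

If $|x'-x-s'|>2\Delta$, the two confidence differences thus lie on the same side of $s$. The density of $X'-X$ is at most $5/4$, so the two ratings of a pair differ with probability at most $10k\Delta$. The two data sets therefore coincide with probability at least $1/2$. The two expected excess risks sum to at least $\tau^2/4000$. ∎

## B Proof of Theorem 2

We use two classical facts and include short proofs. The first is a transference principle [15].

**Lemma 4.** *Let the scale be badly approximable and let $0<a\le1$. For some integer $1\le N\le Ca^{-1/(k-1)}$, the numbers $\langle m,t\rangle$ with $\|m\|_\infty\le N$ meet every subinterval of $[-1,1]$ of length $a/20$.*

*Proof.* For $R\ge1$, consider

$$K=\{y\in\mathbb R^k:|y_j|\le R\text{ for }j<k,\ |\langle y,t\rangle|\le R^{1-k}\}.$$

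This body has volume $2^k/t_k$ and lies in $[-CR,CR]^k$. If $\theta K$ contains a nonzero integer point, then $\gamma(C\theta R)^{1-k}\le\theta R^{1-k}$, so $\theta\ge1/C$.

Minkowski's second theorem bounds the product of the successive minima by $2^k/\operatorname{vol}K$. Hence $CK$ contains $k$ linearly independent integer vectors, and every translate of $kCK$ contains an integer point. For $s\in[-1,1]$, translate by $(0,\dots,0,s/t_k)$. This gives $m$ with $\|m\|_\infty\le CR$ and $|\langle m,t\rangle-s|\le CR^{1-k}$. Take $R$ to be a large multiple of $a^{-1/(k-1)}$. ∎

The second fact is the effective resistance of a lattice box [16]. Resistance also appears in ranking [17], where the graph joins compared items. Our graph joins values of the posterior.

Let $\rho(N)$ equal $N$, $\ln(2N)$ or $1$ according as $k=2$, $k=3$ or $k\ge4$. Write $\mathcal D(\Phi)=\sum_{y\sim y'}(\Phi(y)-\Phi(y'))^2$, summed over adjacent points in the domain of $\Phi$.

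**Lemma 5.** *Let $B_N=\{-N,\dots,N\}^{k-1}$ with $N\ge1$.*

(a) *Every $\Phi:B_N\to\mathbb R$ satisfies $(\max\Phi-\min\Phi)^2\le C\rho(N)\mathcal D(\Phi)$.*

(b) *Some $\chi:\mathbb Z^{k-1}\to[0,1]$ supported on $B_N$ has $\chi(0)=1$ and $\mathcal D(\chi)\le C/\rho(N)$.*

*Proof.* (a) Reflect $\Phi$ to a torus of side $4N+2$. This multiplies the energy by $2^{k-1}$. The Laplacian eigenvalue at frequency $\xi$ is at least $|\xi|^2/(CN^2)$. Cauchy–Schwarz in the Fourier basis gives the claim, because

$$N^{3-k}\sum_{0<\|\xi\|_\infty\le2N+1}|\xi|^{-2}\le C\rho(N).$$

(b) In the three cases, take respectively

$$(1-|y|/N)_+,\qquad\left(1-\frac{\ln(1+\|y\|_\infty)}{\ln(1+N)}\right)_+,\qquad\mathbf 1\{y=0\}.\qquad∎$$

*Proof of Theorem 2.* Take any $\delta\in(0,1]$ with $\delta\ge L$. Put $a^2=A\,\omega_k(\delta)$, where $A$ is a large constant. If $a>t_k$, the bound $C(a^2+\zeta^2)$ is trivial. Otherwise we verify (2).

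Fix $v,w\in V$. Lemma 4 gives $m^*\in S$ with $\|m^*\|_\infty\le N$ and $|v_{m^*}-w|\le a/20$. Set $w'=v_{m^*}$.

Since $|V|\ge t_k$, each $y\in B_N$ can be extended by a last coordinate to a point $m(y)\in S$. Choose $m(0)=0$. Extensions of adjacent points are at distance at most $C$, and we join them by Lemma 3. Along the path from $m(y)$ to $m(y')$, the first $k-1$ coordinates equal $y$ or $y'$. Each lattice edge is therefore used by at most $C$ paths.

All vertices of these paths have norm at most $CN$. By Definition 3, their positions $v_m$ are separated by at least $\gamma(CN)^{1-k}\ge a/C$. Each value of $U$ thus lies in at most $C$ of their windows. Summing over the edges used,

$$\sum_{m\sim m'}L(v_m,v_{m'})\le CL .$$

Fix $z$ and set $\Phi(y)=G_{v_{m(y)}}(z)$. Lemma 1 and Cauchy–Schwarz along each path give $\mathcal D(\Phi)\le CL/a^2$.

Let $y^*$ consist of the first $k-1$ coordinates of $m^*$. A further path of length at most $C$ joins $m(y^*)$ to $m^*$. Lemmas 1 and 5(a) now give

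$$\|G_v-G_{w'}\|_\infty^2\le C\rho(N)\,\delta/a^2 .$$

For $k=2$, the right side is at most $C\delta/a^3=CA^{-3/2}$. For $k=3$, it is at most $C\delta\ln(e/a)/a^2\le C/A$. For $k\ge4$, it is at most $C/A$.

For large $A$, both hypotheses of Lemma 2 hold. Take $\delta=L$, or let $\delta\downarrow0$ if $L=0$. ∎

## C Proof of Theorem 3

Let $a>0$ be small and let $N=\lfloor(\epsilon/a)^{1/(k-1)}\rfloor$, where $\epsilon$ is a small constant fixed below. Take $\chi$ from Lemma 5(b). For $m\in\mathbb Z^k$, define

$$v_m=\tfrac12-\tfrac a2+\langle m,t\rangle,\qquad r_m=a\,\chi(m_1,\dots,m_{k-1}).$$

The points $v_m$ need not be distinct. Put

$$\phi(x)=\min\big(\{x\}\cup\{v_m:v_m<x\le v_m+r_m\}\big),\qquad f(x)=\frac{x+\phi(x)}2 .$$

The minimum is over a finite set. The function $\phi$ is nondecreasing and satisfies $x-a\le\phi(x)\le x$, so $f$ is a strictly increasing score. By construction,

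$$v_m<\phi(x)\quad\Longrightarrow\quad x>v_m+r_m. \tag{6}$$

*Rating risk.* Consider a mistake at the cutpoint $t_j$. Write $m^+$ for $m$ with its $j$th coordinate increased by one.

If $x'-x>t_j$, the mistake forces $\phi(x')-t_j<\phi(x)\le x<x'-t_j$. Hence $\phi(x')=v_{m^+}$ for some $m$ with $x'\le v_{m^+}+r_{m^+}$ and $v_m<\phi(x)$. By (6),

$$v_m+r_m<x<x'-t_j\le v_m+r_{m^+}.$$

If $x'-x<t_j$, the same argument with the two points exchanged gives, for some $m$,

$$v_m+r_{m^+}<x'-t_j<x\le v_m+r_m .$$

In either case, the pair lies in a triangle of area $(r_{m^+}-r_m)^2/2$. Only indices with $v_m\in[0,1]$ occur. For each $(m_1,\dots,m_{k-1})$, there are at most $1+1/t_k$ such indices. Negative cutpoints are symmetric, so

$$L(f)\le Ca^2\mathcal D(\chi)\le Ca^2/\rho(N).$$

*Excess risk.* For sufficiently small $\epsilon$, the centering constant satisfies

$$0\le\pi_+-\mathbb Ef\le C\sum_{m:\,v_m\in[0,1]}r_m^2\le CN^{k-1}a^2\le a/16 .$$

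For $x\in(\frac12,\frac12+\frac a4]$, we have $\phi(x)\le v_0$, so $f(x)\le\frac12-\frac a8$ and $f^\circ(x)<\frac12$. Therefore $\mathcal E(f^\circ)\ge a^2/16$.

In the three cases, $L(f)$ is at most $Ca^3$, $Ca^2/\ln(1/a)$ and $Ca^2$ respectively. Taking $a^2$ to be a small constant multiple of $\omega_k(\delta)$ completes the proof. ∎

## D Proof of Theorem 4

We use the relative Vapnik–Chervonenkis inequality [18, Section 5.1]. For a family of sets of VC dimension at most $d$, with probability at least $1-\delta/3$, every member $A$ satisfies

$$|\mathbb P_n(A)-\mathbb P(A)|\le C\big(\sqrt{\varepsilon_n\mathbb P(A)}+\varepsilon_n\big), \tag{7}$$

where $\mathbb P_n$ is the empirical measure and $C$ is absolute.

Write $Q_f=Q(f(x')-f(x))$. The training loss of $f$ minus that of $\eta$ is $\mathbf 1_{A_f}-\mathbf 1_{B_f}$, where

$$A_f=\{\bar q=Q_\eta\ne Q_f\},\qquad B_f=\{\bar q=Q_f\ne Q_\eta\}.$$

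Both families have VC dimension at most $d$. We work on the event that (7) holds for them and for the sets $\{\alpha<f\le\alpha'\}$.

Each of $A_f$ and $B_f$ has probability at most $L(f)$. The noise assumption gives $\mathbb P(A_f)-\mathbb P(B_f)\ge\beta L(f)-2\nu$. Since $\hat f$ minimizes the training loss, every $f\in\mathcal F$ satisfies

$$\beta L(\hat f)-2\nu\le L(f)+C\Big(\sqrt{\varepsilon_nL(\hat f)}+\sqrt{\varepsilon_nL(f)}+\varepsilon_n\Big).$$

Solving this inequality yields

$$L(\hat f)\le C\left(\frac{L(f)+\nu}\beta+\frac{\varepsilon_n}{\beta^2}\right). \tag{8}$$

A mistake of $f$ at a cutpoint $s$ requires $|U'-U-s|\le2\max\{|F-U|,|F'-U'|\}$. Conditioning on each instance in turn and using $p_U\le M$ gives

$$L(f)\le16kM\|f-\eta\|_{L_1(P)}.$$

We may assume that $\varepsilon_n\le1$, since the theorem is otherwise trivial. Integrating (7) over level sets bounds the error of the empirical mean of $\hat f$ by $C\sqrt{\varepsilon_n}$. Hence

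$$\hat\eta=\hat f^\circ+\zeta,\qquad|\zeta|\le|\bar\pi_+-\pi_+|+C\sqrt{\varepsilon_n}. \tag{9}$$

Now apply Theorem 2, using the concavity of $\omega_k$ and the inequality $\varepsilon_n\le\omega_k(\varepsilon_n)$. ∎

## E Proof of Theorem 5

Call a score *$\lambda$-gapless* if, for every $\alpha$,

$$P(F\le\alpha)\ge\lambda\ \text{ and }\ P(F>\alpha+\lambda)\ge\lambda\quad\Longrightarrow\quad P(\alpha<F\le\alpha+\lambda)\ge\frac\lambda{4M}.$$

For such scores, the square root in Lemma 1 can be avoided on average over $z$.

**Lemma 6.** *Let $k=2$ and let the scale be badly approximable. For every regular distribution and every $\lambda$-gapless score with $\lambda>0$,*

$$\operatorname{Err}(f^\circ+\zeta)\le C(L(f)+\lambda+\zeta^2).$$

*Proof.* Put $a^2=A(L+\lambda)$ for a large constant $A$. As before, we may assume that $a\le t_k$, and it suffices to verify (2).

Given $v,w\in V$, Lemmas 3 and 4 provide a path in $V$ from $v$ to some $w'$ with $|w'-w|\le a/20$. It has at most $C/a$ steps, each in $T\cup(-T)$. By Definition 3, its vertices are $a/C$-separated.

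For large $A$, we have $M\lambda/a\le1/40$. By Lemma 1, we also have $\|G_u-G_{u'}\|_\infty\le1/40$ for consecutive vertices $u,u'$. Let $H_u$ be $G_u$ clipped to $[1/20,19/20]$.

Consider three consecutive vertices $u^-,u,u^+$ and an interval $J=(\alpha,\alpha+\lambda]$. Put

$$b(J)=\sum_\pm\big(G_{u^\pm}(\alpha+\lambda)-G_{u^\pm}(\alpha)\big).$$

We claim that

$$\int_J|H_{u^+}-H_{u^-}|\le\lambda\,b(J)+\frac{8M^2}a\,\mathbb E\big[\ell(X)\mathbf 1\{F-u\in J\}\big]. \tag{10}$$

*Case 1: $P(F-u\in J)\ge\lambda/(4M)$.* Fix $x$ with $f(x)-u\in J$, and let $u+s$ be either neighbor of $u$. Under $P_{u+s}$, the probability that $U'-\eta(x)\le s$ is $(\eta(x)-u)/a$ clipped to $[0,1]$. This number is the same for both neighbors.

Mistakes with $x$ have $P_{u+s}$-probability at most $M\ell(x)/a$. So this number is within $M\ell(x)/a$ of $G_{u+s}(f(x)-u)$ when $s>0$, and of the corresponding left limit when $s<0$. Both the value and the left limit lie between $G_{u+s}(\alpha)$ and $G_{u+s}(\alpha+\lambda)$. It follows that

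$$\sup_J|H_{u^+}-H_{u^-}|\le b(J)+2M\ell(x)/a .$$

Averaging over $x$ conditionally on $f(x)-u\in J$ proves (10).

*Case 2: $P(F-u\in J)<\lambda/(4M)$.* Since $f$ is gapless, either $P(F\le u+\alpha)<\lambda$ or $P(F>u+\alpha+\lambda)<\lambda$. In the first case, $G_u(\alpha)\le1/40$, so $H_{u^+}(\alpha)=H_{u^-}(\alpha)=1/20$. In the second, both functions equal $19/20$ at $\alpha+\lambda$. Their difference on $J$ is therefore at most $b(J)$, which again proves (10).

Fix $z$, and cover $(z,z+a]$ by disjoint intervals of length $\lambda$ inside $(z,z+2a]$. Summing (10) gives

$$\int_z^{z+a}|H_{u^+}-H_{u^-}|\le2\lambda+\frac{8M^2}a\,\mathbb E\big[\ell(X)\mathbf 1\{F-u\in(z,z+2a]\}\big].$$

Now sum over every second vertex $u$ of the path. By separation, each value of $F$ is counted at most $C$ times. If $w''$ is the last vertex reached in an even number of steps, then

$$\frac1a\int_z^{z+a}|H_v-H_{w''}|\le\frac{C(\lambda+L)}{a^2}=\frac CA\le\frac1{20}.$$

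Monotonicity gives $H_v(z)\le H_{w''}(z+a)+1/20$. Removing the clipping costs at most $2/20$, and the possible last step to $w'$ costs at most $1/40$. The total is below $1/5$, so (2) holds and Lemma 2 applies. ∎

*Proof of Theorem 5(a).* We may assume that $\varepsilon_n\le1$. Work on the event of Appendix D, with $C_0$ sufficiently large.

An interval of length $\lambda$ inside the sample range of $\eta$ has probability at least $\lambda/M$. By (7), its empirical probability is at least $\lambda/(2M)$. Thus $\eta$ is kept.

Conversely, suppose that $f$ is kept and that both $\{F\le\alpha\}$ and $\{F>\alpha+\lambda\}$ have probability at least $\lambda$. By (7), both sets contain sample points. The interval between them therefore has empirical probability at least $\lambda/(2M)$, and hence true probability at least $\lambda/(4M)$. So every kept score is $\lambda$-gapless.

Because (7) is uniform over $\mathcal F$, inequality (8) holds for the corrected minimizer with comparator $\eta$, and (9) holds as well. Lemma 6 completes the proof. ∎

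*Proof of Theorem 5(b).* Let $\mathcal X=\{0,\dots,d\}\times[0.1,0.9]$. Give each index $i\ge1$ probability $1/(4n)$ and give the remaining mass to $i=0$. Let the second coordinate be uniform and independent of the first. For $\sigma\in\{\pm1\}^d$, set $\sigma_0=1$ and

$$\eta_\sigma(i,u)=\tfrac12+\sigma_i(u-\tfrac12).$$

Every $\eta_\sigma(X)$ is uniform on $[0.1,0.9]$, so all these distributions are regular with prior $1/2$.

Draw $\sigma$ uniformly. Each index $i\ge1$ is absent from all $2n$ instances with probability at least $1/2$. In that event, $\sigma_i$ is independent of the data, and this index contributes

$$\frac1{4n}\cdot\frac12\,\mathbb E|2u-1|=\frac1{20n}$$

to the expected excess risk. Summing over $i$ gives $d/(40n)$. ∎

## F Limitations

The bounds of [1] hold for every distribution, whereas ours require regularity. Section 2.2 shows that some such condition is needed, but we have not identified the weakest one. The learner must know the cutpoints, at least approximately, and gap correction also needs a bound on $M$. Our constants are not optimized, and minimizing (1) may be computationally hard. We report no experiments, so it remains untested whether human annotators follow a rubric closely enough to benefit from these scales.
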